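# Optimal Convergence Rates of Over-Complete Topic Models with Repeated Topics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum likelihood estimation in Latent Dirichlet Allocation and other exchangeable topic models. The vocabulary size $V$ and the number of topics $K$ may grow, each of the $n$ documents has a fixed number $m\ge4$ of words, and topics may be repeated. For random topics with bounded multiplicities, the error per topic is $O((K^2V/n)^{1/4})$, as long as the number of distinct topics is at most a constant times $V^{m-1}$. The rate is locally minimax optimal in $K$, $V$ and $n$ jointly, the range $V^{m-1}$ is optimal up to a constant, and three words per document do not suffice. The proof constructs a polynomial of degree $m$ with non-degenerate minima at order $V^{m-1}$ prescribed random points.

## 1 Introduction

Latent Dirichlet Allocation (LDA) [5] represents each document as a mixture of word distributions called topics. Let $\boldsymbol\theta=(\theta_1,\dots,\theta_K)$ be $K$ probability vectors on the vocabulary $[V]$. A document $X=(w_1,\dots,w_m)$ is generated by
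$$
h\sim\nu_0,\qquad w_1,\dots,w_m\mid h\ \overset{\text{i.i.d.}}{\sim}\ \mathrm{Categorical}(h_1\theta_1+\dots+h_K\theta_K),\tag{1}
$$
where $\nu_0$ is a known exchangeable distribution on the simplex. We write $p_{\boldsymbol\theta}$ for the law of $X$. The task is to estimate $\boldsymbol\theta$ from $n$ independent documents, under the Wasserstein loss per topic
$$
d_{\mathsf W}(\boldsymbol\theta,\boldsymbol\theta')=\min_{\pi\in S_K}\frac1K\sum_{k=1}^K\|\theta_k-\theta'_{\pi(k)}\|_1 .
$$

Wang [21] asked how well this can be done with short documents when the topics are not linearly independent. Two cases stand out: the *over-complete* case $K>V$, and the *over-fitted* case, in which some topics coincide. That paper states the rate $n^{-1/4}$ for all topics and all $m\ge2$, and leaves open the dependence on $V$ and $K$. The statement needs a restriction, because for each $m$ some parameters have a continuum of equivalent ones (Proposition 1). This raises two questions. For how many topics is the $n^{-1/4}$ rate valid, and how does it depend on $V$ and $K$?

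We answer both for random topics. Suppose that the $K$ topics are copies of $L$ random prototypes, each used a bounded number of times. If $m\ge4$ and $L\le cV^{m-1}$, then the maximum likelihood estimator (MLE) satisfies
$$
\mathbb E\,d_{\mathsf W}(\widehat{\boldsymbol\theta},\boldsymbol\theta)\le C\Big(\frac{K^2V}{n}\Big)^{1/4}\qquad\text{for every }n .
$$
We prove a matching local minimax lower bound, and show that identifiability fails when $m\le3$ or $L\ge CV^{m-1}$. None of these bounds loses a logarithmic factor. If the prototypes have equal Euclidean norms and $L\ge V^2$, we may allow arbitrary multiplicities and replace $K$ by $L$. The risk bound is then independent of the amount of over-fitting.

The main technical step is to construct a polynomial of degree $m$ that grows quadratically away from every prototype. A sum of rank-one terms has roughly the right shape, but its critical points are misplaced. The correction that moves them back depends on all the prototypes, which ordinarily prevents the use of concentration inequalities. We split the coordinates into blocks and the correction into three pieces, each of which omits a block. The omitted block supplies the independent randomness needed to bound that piece.

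### 1.1 Related work

For linearly independent topics, tensor methods give the rate $n^{-1/2}$ [1]. The exponent $1/4$ for over-fitted mixtures goes back to Chen [7]. Do, Chakraborty, Terhorst and Nguyen [10] relate LDA to finite mixtures and treat over-fitted models. Their documents have length about $2K$ for general topics, and three or four for linearly independent ones. For Dirichlet weights, our Lemma 1 is a form of their correspondence. Nguyen and Ho [18] obtain rates in terms of topic separation for fixed $K$ and $V$ and $m\ge2K$.

Quantitative guarantees for over-complete tensors appear in [2, 4, 13, 15]. Those known to us reach about $V^{m/2}$ components. Chiantini, Ottaviani and Vannieuwenhoven [8] prove generic uniqueness for order $V^{m-1}$ components. Their result gives no quantitative bound. It also does not cover repeated topics, since a competing parameter can split a repeated topic and so have more components than the truth.

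Certifying a sparse measure by an interpolating polynomial is the method of [6, 9]. Kivva and Potechin [14] construct such certificates for random tensors of order three, up to rank $V^{3/2}/\mathrm{polylog}\,V$. The sum of rank-one terms from which we start is the energy of a higher-order associative memory. Newman [17] showed that such a memory stores order $V^{m-1}$ patterns approximately, whereas we need exact critical points. Correcting a certificate with fresh randomness is the idea of Gross's golfing scheme [12].

### 1.2 Limitations and future directions

We determine the largest admissible number of topics only up to a constant factor. The prototypes are random, and all word probabilities are of order $1/V$, so heavy-tailed word frequencies are not covered. Our upper and lower bounds do not match when $L\ll\min\{K,V^2\}$, and we do not study the faster rate available when no topic is repeated. Finally, the results are statistical. We give no efficient algorithm for computing the MLE.

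### 1.3 Additional notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Tensors are identified with multilinear forms, and $\|\cdot\|_{\rm op}$ is the supremum over unit arguments. Positive constants $c,C$ depend only on $m$ and on the number $c_0$ introduced below.

We use the Bernstein and Hanson–Wright inequalities, Talagrand's convex concentration inequality, and Maurey's empirical method (see [3, 20]). We also use the following *net bound*: every symmetric convex body $\mathcal B\subset\mathbb R^d$ contains a set $\mathcal N$ of at most $5^d$ points with $\mathcal B\subset2\operatorname{conv}\mathcal N$.

## 2 Main results

### 2.1 Assumptions and finite identifiability

Fix $c_0\in(0,1/4)$. Let $\Theta_a$ be the set of probability vectors with $a\le V\theta(v)\le1/a$ for all $v$. Define
$$
\kappa_j=K\sum_{\{B_1,\dots,B_b\}}(-1)^{b-1}(b-1)!\ \mathbb E_{\nu_0}\big[h_1^{|B_1|}\cdots h_b^{|B_b|}\big],
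$$
where the sum runs over the partitions of $[j]$. Our assumptions are as follows.

**(A1)** All topics lie in $\Theta_{c_0}$.

**(A2)** $K\ge m$, the law $\nu_0$ is exchangeable, and $|\kappa_j|\ge c_0$ for $2\le j\le m$.

**(A3)** The prototypes $\tau_1,\dots,\tau_L$ are independent random elements of $\Theta_{2c_0}$, each with exchangeable coordinates. There are numbers $\sigma\ge c_0$ and $\gamma\in[0,1/2]$ such that, almost surely,
$$
\Big|\frac{V}{\sigma^2}\big|\tau_l-\mathbf 1/V\big|^2-1\Big|\le\gamma\qquad\text{for all }l.
$$
If $m$ is even, we also require $\sum_v(\tau_l(v)-2/V)_+\ge c_0$.

For $j=2,3$, the numbers $\kappa_j/K$ are those assumed positive in [21]. The symmetric Dirichlet law with total concentration $A$ has $\kappa_j=(j-1)!/((A+1)\cdots(A+j-1))$, whatever the value of $K$. Single-topic documents have $\kappa_j=1$. The last requirement in (A3) keeps the reflection of $\tau_l$ through the uniform distribution away from the simplex.

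**Example 1.** Let the prototypes be independent random rearrangements of one fixed probability vector that satisfies the inequalities in (A3). Then we may take $\gamma=0$.

**Example 2.** Draw $V$ i.i.d. copies of a non-constant variable $g$ with values in a compact subset of $(0,\infty)$, and normalize them to obtain a prototype. For even $m$, assume $\Pr(g>2\mathbb Eg)>0$. By Hoeffding's inequality, for small $c_0$ the inequalities in (A3) hold with $\gamma=O(\sqrt{\log V/V})$, except with probability $V^{-2m}$ per prototype. Conditioning on them preserves independence and exchangeability.

Following [21], call $\boldsymbol\theta$ *finitely identifiable* if only finitely many parameters give the law $p_{\boldsymbol\theta}$. The next proposition limits what can be proved.

**Proposition 1.** *Let $\nu_0$ be exchangeable and let all topics lie in $\Theta_{2c_0}$. In each of the following cases, $\boldsymbol\theta$ is not finitely identifiable.*

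1. *$m\le3$, and two different topics are both repeated.*
2. *Some $m+1$ distinct topics lie on a line.*
3. *Almost surely, when the topics are $\tau_1,\dots,\tau_L$ with any positive multiplicities and $L(V-2)\ge\binom{V+m-1}{m}$. Here the $\tau_l$ are independent, each with a density on the simplex or on a sphere in its affine hull.*

**Remark 1.** The proposition contradicts the unrestricted finite identifiability stated in Lemma 6 of the arXiv version of [21]. The proof of Lemma 5 there takes the first-order term to vanish in every direction once it vanishes in one direction. We use no result of that paper. From now on $m\ge4$.

### 2.2 Second-order identifiability

Represent a topic $\theta$ by the point $x=\sqrt V(\theta-\mathbf 1/V)/\sigma$ of the hyperplane $\mathcal H=\mathbf 1^\perp$. Let $\mathcal X$ be the image of $\Theta_{c_0}$, and let $x_l$ be the image of $\tau_l$. Then $\|x\|_\infty\le C/\sqrt V$ on $\mathcal X$, $\big||x_l|^2-1\big|\le\gamma$, and $c\le\sigma\le C$. Let $l(x)$ index the prototype nearest to $x$, with ties broken in a fixed way, and put $\delta(x)=|x-x_{l(x)}|$.

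**Theorem 1.** *There are constants $c,C,\Lambda$ with the following property. Assume (A3), $V\ge C$, $\gamma\le c$ and $L\le cV^{m-1}$. Then with probability at least $1-1/V$, the prototypes satisfy $|x_j-x_l|\ge c$ for $j\ne l$, and both statements below hold.*

1. *There is a tensor $F$ with $\|F\|_F\le C\sqrt L$ such that the polynomial*
$$
f(x)=\phi(x)-\langle F,x^{\otimes m}\rangle,\qquad \phi(x)=1+\tfrac m2(|x|^2-1)+\Lambda(|x|^2-1)^2,
$$
*satisfies $|f(x_l)|\le C\gamma$ for all $l$, and*
$$
c\,\delta(x)^2\le f(x)-f(x_{l(x)})\le C\,\delta(x)^2\qquad(x\in\mathcal X).\tag{2}
$$

2. *For every $S\subset[L]$ and all signs $(s_l)_{l\in S}$, there is a tensor $G$ with $\|G\|_F\le C\sqrt{|S|}$ and $\|G\|_{\rm op}\le C$ such that $g(x)=\langle G,x^{\otimes m}\rangle$ satisfies*
$$
s_lg(x_l)\ge1\ \ (l\in S),\qquad g(x_l)=0\ \ (l\notin S),\qquad\sum_{l=1}^L|\nabla g(x_l)|^2\le C|S| .
$$

**Remark 2.** When $\gamma=0$, the polynomial $f$ is non-negative on $\mathcal X$ and vanishes exactly at the prototypes. Together with part 2, this shows that every probability measure on the prototypes is determined by its first $m$ moments among *all* probability measures on $\mathcal X$. By comparison, a sum of squares of degree at most $m$ can have isolated zeros at only $O(V^{\lfloor m/2\rfloor})$ points in general position.

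To state the consequence for topic models, define
$$
\Delta(\boldsymbol\theta,\boldsymbol\theta')=\frac{V^{m/2}}K\Big\|\sum_k\theta_k^{\otimes m}-\sum_k\theta_k'^{\otimes m}\Big\|_F,\qquad
\varrho(\boldsymbol\theta)^2=\frac VK\sum_k\min_l|\theta_k-\tau_l|^2 .
$$
Thus $\varrho(\boldsymbol\theta)=0$ means that every topic is a copy of a prototype. Let $r(\boldsymbol\theta)$ be the largest number of topics that share a nearest prototype, and put
$$
K_*=\max\{L,\min\{K,V^2\}\}.
$$

**Lemma 1.** *Under (A1) and (A2), $c\Delta^2\le\mathrm{KL}(p_{\boldsymbol\theta}\|p_{\boldsymbol\theta'})\le C\Delta^2$, where $\Delta=\Delta(\boldsymbol\theta,\boldsymbol\theta')$.*

**Theorem 2.** *On the event of Theorem 1, for all $K$ and all $\boldsymbol\theta,\boldsymbol\theta'\in\Theta_{c_0}^K$ with $\gamma\,r(\boldsymbol\theta)\le c$,*
$$
d_{\mathsf W}(\boldsymbol\theta,\boldsymbol\theta')^2+\varrho(\boldsymbol\theta')^2\le C\Big(\varrho(\boldsymbol\theta)^2+\sqrt{K_*}\,\Delta(\boldsymbol\theta,\boldsymbol\theta')\Big).
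$$

The bound is global in $\boldsymbol\theta'$. In particular, such a parameter with $\varrho(\boldsymbol\theta)=0$ is identifiable up to permutation.

### 2.3 MLE and its convergence rate

Let $\widehat{\boldsymbol\theta}$ maximize $\sum_{i\le n}\log p_{\boldsymbol\theta'}(X_i)$ over $\boldsymbol\theta'\in\Theta_{c_0}^K$. This estimator uses no knowledge of $L$, the prototypes or their multiplicities.

**Theorem 3.** *Fix prototypes in the event of Theorem 1, and assume (A1) and (A2).*

1. *(Rate of the MLE.) For every $n\ge1$ and every $\boldsymbol\theta$ with $\gamma\,r(\boldsymbol\theta)\le c$,*
$$
\mathbb E_{\boldsymbol\theta}\,d_{\mathsf W}(\widehat{\boldsymbol\theta},\boldsymbol\theta)\le C\varrho(\boldsymbol\theta)+C\Big(\frac{K_*^2V}{n}\Big)^{1/4}.
$$

2. *(Local minimax lower bound.) Let $K=rL$ for an integer $r\ge2$, and let $\epsilon_n=\min\{1,(L^2V/n)^{1/4}\}$. Then*
$$
\inf_{\widetilde{\boldsymbol\theta}}\ \sup_{\boldsymbol\theta:\ r(\boldsymbol\theta)\le r,\ \varrho(\boldsymbol\theta)\le\epsilon_n}\mathbb E_{\boldsymbol\theta}\,d_{\mathsf W}(\widetilde{\boldsymbol\theta},\boldsymbol\theta)\ge c\,\epsilon_n ,
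$$
*even if the estimator is given the prototypes.*

**Remark 3.** Suppose $\gamma r\le c$. Over the class in part 2, the two bounds match whenever $r$ is bounded, for every $L$ up to $cV^{m-1}$. They also match for unbounded $r$ when $L\ge V^2$. The condition $\gamma r\le c$ is vacuous in Example 1, and allows $r$ up to order $\sqrt{V/\log V}$ in Example 2.

## 3 Proofs

The proofs of Lemma 1, Lemma 2 and Proposition 1 are in the appendix.

### 3.1 Proof of Theorem 1

**Blocks of coordinates.** Let $D=\lfloor V/(2m+4)\rfloor$. A permutation $\pi$ of $[V]$ determines the disjoint word pairs $(\pi(2s-1),\pi(2s))$ for $s\le(m+2)D$. Divide them into $m+2$ consecutive blocks of $D$ pairs. For $x\in\mathcal H$, let $x^i=S_ix\in\mathbb R^D$ list the differences of $x$ across the pairs of block $i$, multiplied by $\sqrt{(V-1)/(2D)}$. Then $\|S_i\|_{\rm op}\le C$.

For uniform $\pi$ and $x,y\in\mathcal X$, the mean of $\langle x^i,y^i\rangle$ is $\langle x,y\rangle$. A transposition changes it by at most $C/V$. The bounded differences inequality for permutations [19] therefore gives
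$$
\Pr\big(|\langle x^i,y^i\rangle-\langle x,y\rangle|>t\big)\le2e^{-cVt^2}.\tag{3}
$$
We will average over a small family of permutations.

**Lemma 2.** *There is a distribution on at most $CV^{8m}$ permutations, invariant under relabelling the blocks, whose expectation $\mathsf E$ satisfies, for all $x,y\in\mathcal X$ and $u\in\mathcal H$,*
$$
\mathsf E\,S_i^\top S_iu=u,\qquad
\mathsf E|\langle x^i,y^i\rangle-\langle x,y\rangle|^{2m}\le CV^{-m},\qquad
\mathsf E\langle u^i,y^i\rangle^2\le\langle u,y\rangle^2+\frac{C|u|^2}V .
$$

Let $\eta>0$ be a small constant, to be chosen last. The constants $c,C$ in the estimates below do not depend on it. We take $\gamma\le\eta/2$, and we take $L/V^{m-1}$ small and $V$ large in terms of $\eta$. Call an event *likely* if it fails with probability at most $CV^{-9m}$. For large $V$, a bounded number of likely events then hold for all the permutations of Lemma 2 at once, with probability at least $1-1/V$.

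Fix one such permutation. By exchangeability and (3), it is likely that
$$
n_l^i:=|x_l^i|^2\in[1-\eta,1+\eta]\qquad\text{for all }i,l.\tag{4}
$$
Swapping the two words of a pair within one prototype preserves the joint law. Condition on the prototypes up to these swaps, and assume (4). The coordinates of all the $x_l^i$ are now independent random signs times fixed numbers in $[0,C/\sqrt D]$. The numbers $n_l^i$ and $|x_l|$ are fixed. For a fixed matrix $B$, the Hanson–Wright inequality gives
$$
\Pr\Big(\Big|\sum_{j\ne l}B_{jl}\langle x_j^i,x_l^i\rangle\Big|>t\|B\|_F\Big)\le2e^{-cD\min\{t,t^2\}}.\tag{5}
$$
Indeed, as a quadratic form in the signs, the sum has Frobenius norm at most $C\|B\|_F/\sqrt D$ and operator norm at most $C\|B\|_F/D$.

**Near orthogonality.** For a set $J$ of blocks, let $M^J$ be the $L\times L$ matrix with zero diagonal and off-diagonal entries $\prod_{i\in J}\langle x_j^i,x_l^i\rangle$. For distinct $i,i'\notin J$, let $N^{J,i,i'}$ be the block matrix whose $(j,l)$ block is $M^J_{jl}\,x_l^i(x_j^{i'})^\top$.

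**Lemma 3.** *It is likely that $\|M^J\|_{\rm op}\le\eta$ whenever $|J|=m-1$, and that $\|N^{J,i,i'}\|_{\rm op}\le\eta$ whenever $|J|=m-2$.*

*Proof.* We compare traces with those of an ordinary Gram matrix. Let $\beta\in(0,1)$ be small and let $\ell=\lceil\beta D\rceil$. We may assume $L\le\ell^{m-1}$. Let $q=2\lceil6m\log V\rceil$, so that $q\le\ell$.

Let $\Gamma$ be the Gram matrix of $2\ell$ independent uniform vectors $\xi_l\in\{\pm D^{-1/2}\}^D$. The standard bound for sub-Gaussian matrices [20, Theorem 4.6.1] gives
$$
\mathbb E\|\Gamma-I\|_{\rm op}^q\le(C\sqrt\beta)^q.
$$

For a cyclic sequence $(l_1,\dots,l_q)$, let $P$ be the partition of $[q]$ recording which entries are equal. Put $W(P)=\mathbb E\prod_t\langle\xi_{l_t},\xi_{l_{t+1}}\rangle$. Every monomial in independent signs has mean zero or one. Hence $W(P)\ge0$, and the same expectation with the $x^i_l$ in place of the $\xi_l$ lies in $[0,C^qW(P)]$.

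In the sums below, $P$ ranges over the patterns in which adjacent entries differ. At least $\ell^{|P|}$ sequences in $[2\ell]^q$ have pattern $P$, so
$$
\sum_P\ell^{|P|}W(P)\le\mathbb E\operatorname{tr}(\Gamma-I)^q\le V(C\sqrt\beta)^q.\tag{6}
$$
The blocks are independent and all terms are non-negative. Therefore
$$
\mathbb E\operatorname{tr}(M^J)^q\le C^q\sum_P\big(\ell^{|P|}W(P)\big)^{m-1}\le C^q\Big(\sum_P\ell^{|P|}W(P)\Big)^{m-1}\le V^m(C\sqrt\beta)^q .
$$

Now let $N=N^{J,i,i'}$ and expand $\operatorname{tr}(NN^\top)^{q/2}$. The term of $(l_1,\dots,l_q)$ is
$$
\prod_tM^J_{l_tl_{t+1}}\prod_{t\text{ odd}}\langle x^{i'}_{l_t},x^{i'}_{l_{t+2}}\rangle\prod_{t\text{ even}}\langle x^i_{l_t},x^i_{l_{t+2}}\rangle .
$$
Let $W'(P)\ge0$ be the expectation of the last two products for two independent families of uniform sign vectors. As in (6),
$$
\sum_P\ell^{|P|}W'(P)\le(\mathbb E\operatorname{tr}\Gamma^{q/2})^2\le V^2C^q.
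$$
It follows that
$$
\mathbb E\operatorname{tr}(NN^\top)^{q/2}\le C^q\sum_P\big(\ell^{|P|}W(P)\big)^{m-2}\ell^{|P|}W'(P)\le V^m(C\sqrt\beta)^q .
$$
Choose $\beta$ with $C\sqrt\beta\le\eta/e$ and apply Markov's inequality. ∎

**An approximate polynomial.** Let $a_1,\dots,a_L$ be numbers that do not depend on the signs, with $|a_l-1|\le C\eta$. Define multilinear forms in the first $m$ blocks by
$$
H_l(y^1,\dots,y^m)=a_l\prod_{i\le m}\langle y^i,x_l^i\rangle,\qquad H=\sum_lH_l .
$$

**Lemma 4.** *It is likely that $|\langle x_j^i,x_l^i\rangle|\le C\eta$ for all $i$ and $j\ne l$, and that*
$$
\Big|\sum_{l\in S}H_l(y^1,\dots,y^m)\Big|\le\max_{l\in S}|\langle y^i,x_l^i\rangle|+C\eta\tag{7}
$$
*for all unit vectors $y^1,\dots,y^m$, all $i\le m$, and all $S\subset[L]$ omitting at most one index.*

*Proof.* Apply (5) with $B=bb^\top$, where $b$ ranges over $1/4$-nets of the unit vectors with a given support of size at most $D^{3/4}$. There are $e^{o(D)}$ such $b$. With (4), it is therefore likely that in each block, the Gram matrix of any set of at most $D^{3/4}$ prototypes is within $C\eta$ of the identity. This gives the first claim.

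Fix the $y^i$ in an $\eta$-net of the sphere, and write $t_l^i=\langle y^i,x_l^i\rangle$. Call $l$ *large* if $\prod_i|t_l^i|>D^{-5/4}$. The terms $H_l(y)\mathbf 1\{l\text{ is not large}\}$ are independent and symmetric. They are bounded by $2D^{-5/4}$ and have variance at most $CD^{-m}$. By Bernstein's inequality, their sum over $S$ exceeds $\eta$ in absolute value with probability at most
$$
2\exp\big(-c\min\{\eta^2D^m/L,\ \eta D^{5/4}\}\big).
$$
When $L/V^{m-1}$ is small, this allows a union bound over the $(3/\eta)^{mD}$ net points and the sets $S$.

Since $m\ge4$, a large index has $|t_l^i|>D^{-5/16}$ for some $i$. The Gram bound allows at most $2D^{5/8}$ such indices per block, so there are fewer than $D^{3/4}$ large indices. Choose distinct blocks $i',i''$ other than $i$. By the Gram bound and Cauchy–Schwarz,
$$
\sum_{l\text{ large}}|t_l^{i'}t_l^{i''}|\le1+C\eta.
$$
The remaining factors are at most $1+C\eta$, which proves (7) on the net. The form thus has operator norm at most $C$, and (7) extends to all unit vectors. ∎

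**The correction.** We regard forms in the blocks as polynomials on $(\mathbb R^D)^{m+2}$, and write $x_l$ also for the point $(x_l^1,\dots,x_l^{m+2})$.

**Lemma 5.** *It is likely that there are multilinear forms $Q_1,Q_2,Q_3$, each in $m$ of the blocks, with $\|Q_a\|_F\le C\sqrt L$ and $\|Q_a\|_{\rm op}\le C\eta$, such that $H-Q_1-Q_2-Q_3$ has the same value and gradient as $H_l$ at $x_l$, for every $l$.*

*Proof.* Let $Q$ be multilinear in a set $I$ of $m$ blocks. Define its *data* at $x_l$ to be $Q(x_l)$ together with the components of $\nabla_iQ(x_l)$ orthogonal to $x_l^i$, for $i\in I$. The data determine the gradient, because
$$
\langle\nabla_iQ(x_l),x_l^i\rangle=Q(x_l)\qquad(i\in I).\tag{8}
$$

Let $\mathcal J_I$ map $Q$ to its data at all the prototypes. Its adjoint maps $(\rho_l,g_l^i)_{l,i}$, with $g_l^i\perp x_l^i$, to $\sum_lZ_l$, where
$$
Z_l=\rho_l\bigotimes_{i\in I}x_l^i+\sum_{i\in I}g_l^i\otimes\bigotimes_{i'\in I\setminus\{i\}}x_l^{i'} .
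$$
Each factor is placed in its own block. The terms of $Z_l$ are orthogonal, so $\|Z_l\|_F^2$ is comparable to $\rho_l^2+\sum_i|g_l^i|^2$.

Absorb the first term of $Z_l$ into one of the others. Then $\sum_{j\ne l}\langle Z_j,Z_l\rangle$ is a sum of $m^2$ bilinear forms, with matrices of the types $M^J\otimes I_D$ and $N^{J,i,i'}$. By Lemma 3, its absolute value is at most $C\eta\sum_l\|Z_l\|_F^2$. Hence $\mathcal J_I$ is onto, and both $\mathcal J_I$ and its pseudo-inverse $\mathcal J_I^+$ have norm at most $C$. These maps depend only on the blocks in $I$. The same estimate gives $\|H\|_F\le C\sqrt L$.

Now let $(\rho_l,g_l^1,\dots,g_l^m)$ denote the data of $H-H_l$ at $x_l$. Their total norm is at most $C\sqrt L$. Define $Q_a$ by applying $\mathcal J_{I_a}^+$ to the following data, with all unlisted components equal to zero.

| Form | Blocks $I_a$ | Value | Orthogonal gradients |
|---|---|---|---|
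| $Q_1$ | $\{2,\dots,m+1\}$ | $\rho_l$ | $g_l^2,\dots,g_l^m$ |
| $Q_2$ | $\{1,3,\dots,m,m+2\}$ | $\rho_l$ | $g_l^1$ |
| $Q_3$ | $\{3,\dots,m+2\}$ | $-\rho_l$ | none |

We have $\mathbf 1_{I_1}+\mathbf 1_{I_2}-\mathbf 1_{I_3}=\mathbf 1_{[m]}$. By (8), the sum $Q_1+Q_2+Q_3$ therefore has the value and gradient of $H-H_l$ at $x_l$. The Frobenius bounds follow from the bounds on $\mathcal J_{I_a}^+$.

To bound $\|Q_1\|_{\rm op}$, condition on all blocks except the first. Assume only those bounds of Lemma 3 that do not involve block 1. The data of $Q_1$ at $x_l$ have the form
$$
\sum_{j\ne l}\langle x_j^1,x_l^1\rangle\,v_{jl}
$$
with fixed vectors $v_{jl}$. Each non-zero component of $v_{jl}$ comes from a vector $a_jM^J_{jl}x_j^i$, where $2\le i\le m$ and $J=[m]\setminus\{1,i\}$. It is either the inner product of that vector with $x_l^i$ or its projection orthogonal to $x_l^i$. The bound on the $l$th block column of $N^{J,m+1,i}$ gives $\sum_j(M_{jl}^J)^2\langle x_j^i,e\rangle^2\le2\eta^2|e|^2$. Consequently,
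$$
\sum_{j\ne l}\langle v_{jl},b\rangle^2\le C\eta^2|b|^2\qquad\text{for all }b.
$$

Fix unit arguments $y$. Then $Q_1(y)$ is a linear function of the data, with fixed coefficient vectors $b_l$ satisfying $\sum_l|b_l|^2\le C$. Thus
$$
Q_1(y)=\sum_{j\ne l}B_{jl}\langle x_j^1,x_l^1\rangle,\qquad B_{jl}=\langle v_{jl},b_l\rangle,\qquad\|B\|_F\le C\eta .
$$
Apply (5) with a large constant $t$, and take a union bound over the $5^{mD}$ arguments given by the net bound. This yields $\|Q_1\|_{\rm op}\le C\eta$, except with probability $2e^{-D}$. The same argument applies to $Q_3$, and it applies to $Q_2$ with blocks 1 and 2 exchanged. ∎

**Proof of part 1.** As functions of $t=|x|$, both $\phi$ and $\frac12t^{m-1}(t^2+1)$ have value 1 and derivative $m$ at $t=1$. We can therefore fix $\Lambda\ge2^mm^2$ so large that
$$
\phi(x)\ge\tfrac12|x|^{m-1}(|x|^2+1)+(|x|^2-1)^2\qquad(x\in\mathcal X).\tag{9}
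$$
We have $\nabla\phi(x_l)=m\lambda_lx_l$, where $\lambda_l=1+4\Lambda(|x_l|^2-1)/m$. For each permutation, apply Lemmas 4 and 5 with
$$
a_l=\frac{\lambda_l\alpha_l}{n_l^1\cdots n_l^m},\qquad\alpha_l=n_l^1+\dots+n_l^m-(m-1)n_l^{m+1}.
$$
Define $F(x)=\mathsf E\,(H-Q_1-Q_2-Q_3)(x^1,\dots,x^{m+2})$. This homogeneous polynomial is represented by a tensor with Frobenius norm at most $C\sqrt L$ and operator norm at most $C$.

*Critical points.* By Lemma 5,
$$
\nabla F(x_l)=\lambda_l\sum_{i\le m}\mathsf E\Big[\frac{\alpha_l}{n_l^i}S_i^\top S_ix_l\Big].
$$
Here $\alpha_l-n_l^i=\sum_{i'\le m,\,i'\ne i}(n_l^{i'}-n_l^{m+1})$. Each difference contributes zero, by the symmetry that exchanges blocks $i'$ and $m+1$. Hence $\nabla F(x_l)=m\lambda_lx_l$, and $\nabla f(x_l)=0$.

Euler's identity gives $F(x_l)=\lambda_l|x_l|^2$, so $|f(x_l)|\le C\gamma$. The first three derivatives of $f$ are bounded by $C$ on a centred ball containing $\mathcal X$. This gives the upper bound in (2).

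*Near a prototype.* For $u\in\mathcal H$,
$$
\nabla^2\phi(x_l)[u,u]=m\lambda_l|u|^2+8\Lambda\langle u,x_l\rangle^2 .
$$
The Hessian of $H-H_l$ at $x_l$ is a sum of values of that form in which $m-2\ge2$ arguments are blocks of $x_l$. By Lemma 4, it has norm at most $C\eta$. So do the Hessians of the $Q_a$. By Lemma 2, the term $H_l$ contributes at most
$$
2^mm\sum_{i\le m}\mathsf E\langle u^i,x_l^i\rangle^2\le2^mm^2\langle u,x_l\rangle^2+C|u|^2/V .
$$
Thus $\nabla^2f(x_l)\succeq2I$ on $\mathcal H$ when $\eta$ is small. The lower bound in (2) follows for $\delta(x)\le\delta_0$, where $\delta_0>0$ does not depend on $\eta$.

*Near a reflected prototype.* If $m$ is odd, then $f(-x_l)=2+O(\gamma)$. After decreasing $\delta_0$, we have $f\ge1$ within distance $\delta_0$ of $-x_l$. If $m$ is even, (A3) gives
$$
\sigma|x+x_l|\ge\|\theta+\tau_l-2\cdot\mathbf 1/V\|_1\ge c_0
$$
for every $x\in\mathcal X$ with corresponding topic $\theta$. After decreasing $\delta_0$, no point of $\mathcal X$ is within $\delta_0$ of $-x_l$.

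*Elsewhere.* Suppose $|x\pm x_l|\ge\delta_0$ for all $l$, and put $t=|x|$. Then $|\langle x,x_l\rangle|\le\frac12(t^2+1+\gamma-\delta_0^2)$. Lemma 2 gives
$$
\mathsf E\big||x^i|-t\big|\le CV^{-1/4},\qquad
\mathsf E\max_l|\langle x^1,x_l^1\rangle-\langle x,x_l\rangle|\le C(LV^{-m})^{1/2m}\le CV^{-1/2m}.
$$
Averaging (7), we obtain
$$
F(x)\le\mathsf E\Big[\max_l|\langle x^1,x_l^1\rangle|\prod_{i=2}^m|x^i|\Big]+C\eta\le\tfrac12t^{m-1}(t^2+1-\delta_0^2)+C\eta .
$$
By (9), $f(x)\ge(t^2-1)^2+\frac12t^{m-1}\delta_0^2-C\eta$. This exceeds a positive constant once $\eta$ is small. Since $|f(x_l)|\le C\gamma$ and $\delta(x)\le C$, the proof of (2) is complete. The separation of the prototypes follows from (4) and Lemma 4.

**Proof of part 2.** Use one permutation and condition on blocks $2,\dots,m$. By Lemma 3, the tensors $x_l^2\otimes\dots\otimes x_l^m$ have a dual family $\psi_1,\dots,\psi_L$ with $\|\sum_lb_l\psi_l\|_F\le2|b|$. For $u=(u_l)_{l\in S}$ with $u_l\in\mathbb R^D$, put $G_u=\sum_{l\in S}u_l\otimes\psi_l$. Its value at $x_l$ is $\langle u_l,x_l^1\rangle$ for $l\in S$, and zero otherwise. Cons\mathcal C_S=\{u:\ \max_l|u_l|\le2,\ \|G_u\|_{\rm op}\le C_1\}.
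$$

Let $u^*=(s_lx_l^1)_{l\in S}$. For fixed unit arguments, $G_{u^*}(y)$ is sub-Gaussian with variance proxy $C/D$. By the net bound, $\Pr(u^*\in\mathcal C_S)\ge1/2$ for a suitable constant $C_1$. Talagrand's inequality then gives
$$
\Pr\Big(\operatorname{dist}(u^*,\mathcal C_S)^2>\frac{|S|}{16\sqrt D}\Big)\le2e^{-c|S|\sqrt D}.
$$
There are at most $(2L)^j$ signed sets of size $j$, so it is likely that this event occurs for none of them.

For every signed set there is then a $u\in\mathcal C_S$ with $|u_l-s_lx_l^1|\le1/4$ outside an exceptional set of size at most $|S|/\sqrt D$. We have $s_lG_u(x_l)\ge1/2$ at the non-exceptional indices, $|G_u(x_l)|\le4$ at all indices, and $\|G_u\|_F\le4\sqrt{|S|}$.

Repeat the construction on the exceptional set. Since $L<D^m$, it is empty after at most $2m$ rounds. Let $G^{(0)},G^{(1)},\dots$ be the forms obtained, and put $G=2\sum_j10^jG^{(j)}$. If $l$ ceases to be exceptional in round $j$, then
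$$
s_lG(x_l)\ge10^j-8\sum_{i<j}10^i\ge1 .
$$
Compose $G$ with the maps $S_i$. The norm bounds hold because the number of rounds is bounded. Finally, Lemma 3 and Bessel's inequality give $\sum_l|\nabla_iG(x_l)|^2\le2\|G\|_F^2$ for each block $i$. ∎

### 3.2 Proof of Theorem 2

Let $\mu,\mu'$ be the uniform measures on the points of $\mathcal X$ that represent $\boldsymbol\theta,\boldsymbol\theta'$. Let $\mu_l,\mu'_l$ be their masses on $\{x:l(x)=l\}$. Put
$$
\mathcal E=\int\delta^2\,d\mu,\qquad\mathcal E'=\int\delta^2\,d\mu',\qquad\omega=\sum_l|\mu_l-\mu_l'|,\qquad b=\sqrt{K_*}\,\Delta(\boldsymbol\theta,\boldsymbol\theta').
$$
Thus $\sigma^2\mathcal E=\varrho(\boldsymbol\theta)^2$, and likewise for $\mathcal E'$.

Contract $m-j$ factors with the unit vector $\mathbf 1/\sqrt V$ and project the others onto $\mathcal H$. This shows that $\|\int x^{\otimes j}d(\mu'-\mu)\|_F\le C\Delta$ for $j\le m$. For $j=2,4$, this tensor is a square matrix of rank at most $\min\{2K,V^2\}$, whose trace is $\int|x|^jd(\mu'-\mu)$. That integral is therefore at most $Cb$ in absolute value. Hence $|\int f\,d(\mu'-\mu)|\le Cb$, and (2) gives
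$$
\mathcal E'\le C(\mathcal E+\gamma\omega+b).\tag{10}
$$

Apply part 2 of Theorem 1 with $S=\{l:\mu_l\ne\mu'_l\}$ and $s_l=\operatorname{sign}(\mu'_l-\mu_l)$. Then
$$
\omega\le\sum_l(\mu'_l-\mu_l)g(x_l)\le Cb+\int|g(x)-g(x_{l(x)})|\,d(\mu+\mu').\tag{11}
$$
The first two derivatives of $g$ are bounded on $\mathcal X$. In particular,
$$
\omega\le Cb+C\sqrt{\mathcal E+\mathcal E'}.\tag{12}
$$

We need a second estimate to absorb the term $\gamma\omega$. Write $r=r(\boldsymbol\theta)$. The masses are multiples of $1/K$, so $|S|\le K\omega$. Therefore
$$
\sum_l(\mu_l+\mu'_l)|\nabla g(x_l)|^2\le\frac{2r}K\,C|S|+C\omega\le Cr\omega .
$$
Taylor's theorem and Cauchy–Schwarz in (11) give
$$
\omega\le Cb+C\sqrt{r\omega(\mathcal E+\mathcal E')}+C(\mathcal E+\mathcal E'),
$$
and hence $\omega\le Cb+Cr(\mathcal E+\mathcal E')$. Substitute this in (10). When $\gamma r$ is small, we obtain $\mathcal E'\le C(\mathcal E+b)$.

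To transport $\mu$ to $\mu'$, move all mass to its nearest prototype, rearrange it among the prototypes, and move it out again. Optimal transport between uniform $K$-point measures is attained by a permutation, and $\|\theta-\theta'\|_1\le\sigma|x-x'|$. With (12), this gives
$$
d_{\mathsf W}\le C\big(\sqrt{\mathcal E}+\sqrt{\mathcal E'}+\omega\big)\le C\big(\sqrt{\mathcal E+b}+b\big).
$$
Since $d_{\mathsf W}\le2$, the theorem follows. ∎

### 3.3 Proof of Theorem 3

*Proof of upper bound.* Put $t_n=\sqrt{K_*V/n}+\varrho(\boldsymbol\theta)^2/\sqrt{K_*}$ and $\Theta(t)=\{\boldsymbol\theta':\Delta(\boldsymbol\theta,\boldsymbol\theta')\le t\}$. Let $P_n$ be the empirical law of the documents and let $P=p_{\boldsymbol\theta}$. We claim that
$$
\mathbb E\sup_{\boldsymbol\theta'\in\Theta(t)}(P_n-P)\log\frac{p_{\boldsymbol\theta'}}{p_{\boldsymbol\theta}}\le Ct\sqrt{\frac{K_*V}n}\qquad(t\ge t_n).\tag{13}
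$$

Assume this for the moment, and write $\widehat\Delta=\Delta(\boldsymbol\theta,\widehat{\boldsymbol\theta})$. If $t<\widehat\Delta\le2t$, then by Lemma 1 the supremum over $\Theta(2t)$ is at least $ct^2$. By Markov's inequality, this has probability at most $Ct_n/t$. Summing over $t=2^jt_n$ gives $\mathbb E\widehat\Delta^{1/2}\le Ct_n^{1/2}$. Theorem 2 now yields part 1.

To prove (13), we first reduce to a linear process. For a non-empty $B\subset[m]$, let $\Phi_B(X)$ be the product tensor whose $i$th factor is $\sqrt Ve_{w_i}$ for $i\in B$, and $\mathbf 1/\sqrt V$ otherwise. Since $V^mp_{\boldsymbol\theta}\le C$, we have $\mathbb E\langle\Phi_B(X),A\rangle^2\le C\|A\|_F^2$ for every tensor $A$.

Let $T(\boldsymbol\theta')=K^{-1}\sum_k(\sqrt V\theta'_k)^{\otimes m}$. By (14) in the appendix, $V^mp_{\boldsymbol\theta'}(X)$ is a polynomial with bounded coefficients in the bounded numbers $\langle\Phi_B(X),T(\boldsymbol\theta')\rangle$. It is also at least $c_0^m$, so its logarithm is a $C$-Lipschitz function of those numbers.

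We use symmetrization and the vector contraction inequality [16]. The latter bounds the Rademacher average of a Lipschitz function of several coordinates by $\sqrt2$ times the Lipschitz constant times the sum of their Rademacher averages. It thus suffices to bound, for each $B$,
$$
\mathbb E\sup_{\boldsymbol\theta'\in\Theta(t)}\langle\xi,Y\rangle,\qquad
\xi=\frac1n\sum_{i\le n}\varepsilon_i\Phi_B(X_i),\qquad Y=T(\boldsymbol\theta')-T(\boldsymbol\theta),
$$
where the $\varepsilon_i$ are independent signs.

Expand each $(\sqrt V\theta'_k)^{\otimes m}$ and $(\sqrt V\theta_k)^{\otimes m}$ to first order at the nearest prototype. This gives $Y=A+R$, where $A$ lies in a fixed subspace $\mathcal T$ of dimension at most $L(V+1)$. Every term of the remainder $R$ is a product tensor with at least two factors equal to the displacement $z=\sqrt V(\theta-\tau_l)$ of the topic concerned.

Put $s^2=\sqrt{K_*}\,t$. By Theorem 2, the average of $|z|^2$ over the topics is at most $Cs^2$. Let
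$$
\mathcal B=\{y:\|y\|_\infty\le V^{-1/2}\},\qquad\mathcal B_s=\mathcal B\cap\{|y|\le s\}.
$$
Let $\mathcal U$ consist of the signed product tensors with two factors from the net of $\mathcal B_s$ and the other factors from the net of $\mathcal B$. Then $\log|\mathcal U|\le CV$, and each $U\in\mathcal U$ has $\|U\|_F\le s^2$ and $|\langle\Phi_B(X),U\rangle|\le1$. Since $z\in C\max\{1,|z|/s\}\mathcal B_s$, we have $R\in C\operatorname{conv}\mathcal U$. Bernstein's inequality gives
$$
\mathbb E\sup|\langle\xi,R\rangle|\le C\big(s^2\sqrt{V/n}+V/n\big)\le Ct\sqrt{K_*V/n}.
$$

By Maurey's method, every point of $\operatorname{conv}\mathcal U$ is within $s^2/\sqrt{K_*}=t$ of an average of $K_*$ elements of $\mathcal U$. We can therefore divide $\Theta(t)$ into at most $e^{CK_*V}$ classes, on each of which $R$ varies by at most $Ct$.

Choose a representative $Y^0=A^0+R^0$ in each class. Within its class, $\|A-A^0\|_F\le\|Y-Y^0\|_F+\|R-R^0\|_F\le Ct$. With $\Pi_{\mathcal T}$ the orthogonal projection onto $\mathcal T$, it follows that
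$$
\sup\langle\xi,Y\rangle\le\max_{Y^0}\langle\xi,Y^0\rangle+Ct\|\Pi_{\mathcal T}\xi\|_F+2\sup|\langle\xi,R\rangle| .
$$
The variables $\langle\Phi_B(X),Y^0\rangle$ are bounded by $C$ and have second moment at most $Ct^2$. The first term therefore has mean at most $C(t\sqrt{K_*V/n}+K_*V/n)$. For the second term, $\mathbb E\|\Pi_{\mathcal T}\xi\|_F^2\le CLV/n$. Since $t\ge\sqrt{K_*V/n}$, this proves (13).

*Proof of lower bound.* Let $\epsilon=a\epsilon_n$ for a small constant $a$. Draw $u_1,\dots,u_L$ independently and uniformly from $\{\pm1\}^{\lfloor V/2\rfloor}$. Put
$$
\tilde u_l=V^{-1}(u_{l1},-u_{l1},u_{l2},-u_{l2},\dots),
$$
with a final zero if $V$ is odd. Let $\boldsymbol\theta^u$ contain $\lfloor r/2\rfloor$ copies of each of $\tau_l\pm\epsilon\tilde u_l$, and one copy of $\tau_l$ if $r$ is odd.

The prototypes are separated by a constant in $\ell_1$, because $|x_j-x_l|\ge c$ and $\|x_j-x_l\|_\infty\le C/\sqrt V$. For small $a$, every $\boldsymbol\theta^u$ therefore belongs to the class in part 2.

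If $u$ and $u'$ differ at only one index $l$, the first-order terms cancel and $\Delta(\boldsymbol\theta^u,\boldsymbol\theta^{u'})\le C\epsilon^2/L$. By independence of the $u_l$ and Lemma 1, the mutual information satisfies
$$
I(u;X_1,\dots,X_n)\le\sum_lI\big(u_l;X_1,\dots,X_n\mid(u_j)_{j\ne l}\big)\le\frac{Cn\epsilon^4}L\le Ca^4LV .
$$

For general $u,u'$, bound the matching cost of each copy of $\tau_l+\epsilon\tilde u_l$ by its distance to the nearest topic of $\boldsymbol\theta^{u'}$. With $\mathrm{Ham}$ the Hamming distance, this gives
$$
d_{\mathsf W}(\boldsymbol\theta^u,\boldsymbol\theta^{u'})\ge\frac{4\epsilon}{3LV}\sum_l\min_\pm\mathrm{Ham}(u_l,\pm u_l').
$$
For fixed $u'$, Hoeffding's inequality shows that the sum is at most $LV/10$ with probability at most $2^Le^{-cLV}$. Hence every ball of radius $\epsilon/20$ has prior mass at most $e^{-cLV}$, with a smaller $c$.

By Fano's inequality in the form of [11], any estimator lies within $\epsilon/20$ of $\boldsymbol\theta^u$ with probability at most $(Ca^4LV+\log2)/(cLV)$. This is at most $1/2$ for small $a$ and large $V$. ∎

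## Appendix A Missing proofs

### A.1 Proof of Lemma 1

For $j\le m$, let $\bar p_j$ be $V^j$ times the law of $j$ words, and let $\bar T_j=V^jK^{-1}\sum_k\theta_k^{\otimes j}$. Both are functions on $[V]^j$ with values in $[c_0^j,c_0^{-j}]$. In this proof, $\|\cdot\|$ is the $L^2$ norm under the uniform distribution. Thus $\Delta=\|\bar T_m-\bar T'_m\|$, and the KL divergence is comparable to $\|\bar p_m-\bar p'_m\|^2$.

Each word is drawn from one topic, and these topic labels partition $[j]$. Let $q(P)$ be the probability of the partition $P$. By exchangeability, given $P$, its parts receive uniformly random distinct labels. Möbius inversion on the lattice of partitions removes the constraint that the labels be distinct, and gives
$$
\bar p_j(w)=\sum_{P'}\beta_{P'}\prod_{B\in P'}\bar T_{|B|}(w_B),\qquad
\beta_{P'}=\sum_{P\text{ refines }P'}\frac{\mathrm{M\ddot ob}(P,P')\,q(P)\,K^{|P'|}}{K(K-1)\cdots(K-|P|+1)}.\tag{14}
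$$
Since $|P'|\le|P|\le m\le K$, we have $|\beta_{P'}|\le C$. For the one-part partition, $\mathrm{M\ddot ob}(P,P')=(-1)^{|P|-1}(|P|-1)!$, so $\beta_{P'}=\kappa_j$. Also $\kappa_1=1$. It follows that
$$
\big\|(\bar p_j-\bar p'_j)-\kappa_j(\bar T_j-\bar T'_j)\big\|\le C\sum_{i<j}\|\bar T_i-\bar T'_i\| .
$$
Averaging out a word does not increase the norm. Hence $\|\bar p_m-\bar p'_m\|\le C\Delta$, and induction on $j$ using (A2) gives the reverse inequality. ∎

### A.2 Proof of Proposition 1

By (14), the law $p_{\boldsymbol\theta}$ depends only on the sums $\sum_k\theta_k^{\otimes j}$ for $j\le m$.

In case 1, write the two repeated topics as $a\pm b$. Replace two copies of each by the four topics $a\pm\sqrt{1+s}\,b$ and $a\pm\sqrt{1-s}\,b$. For all small $s$, the sums of order at most three are unchanged.

In case 2, write the collinear topics as $a+t_ib$ for $i\le m+1$. The map $t\mapsto(\sum_it_i^j)_{j\le m}$ has a Vandermonde Jacobian of rank $m$. Its level set through $t$ therefore contains a curve.

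In case 3, fix the multiplicities. The map from the prototypes to $p_{\boldsymbol\theta}$ is analytic on a manifold of dimension at least $L(V-2)$. Its values lie in an affine space of dimension $\binom{V+m-1}m-1$. The rank is locally constant outside a null set, and there the fibers have positive dimension. ∎

### A.3 Proof of Lemma 2

The joint laws of $\pi$ at all lists of $4m$ positions are described by at most $V^{8m}$ probabilities. By Carathéodory's theorem, some distribution on at most $V^{8m}+1$ permutations gives these probabilities the same values as the uniform distribution does. Average it over the $(m+2)!$ relabellings of the blocks. The three expectations in the lemma depend only on these probabilities, so we may compute them for uniform $\pi$.

For $x,y\in\mathcal H$ and a uniform pair $(v,v')$ of distinct words, $\mathbb E(x_v-x_{v'})(y_v-y_{v'})=2\langle x,y\rangle/(V-1)$. This proves the first claim. The second follows from (3).

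For the third, let $z=S_i^\top S_iy$. The coordinate $z_v$ is bounded by $C/\sqrt V$. It depends only on whether $v$ lies in block $i$ and, if so, on its partner. For two different words, the joint law of this information is within total variation distance $C/V$ of the product of its marginals. The covariance matrix of $z$ thus has diagonal entries at most $C/V$, and off-diagonal entries at most $C/V^2$ in absolute value. Its operator norm is at most $C/V$, and $\mathbb Ez=y$. The claim follows because $\langle u^i,y^i\rangle=\langle u,z\rangle$. ∎
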